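# Invertibility of the Nash Map in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nash's better response map is known to be one-to-one for Matching Pennies. We ask which games share this property. The map turns out to be a homeomorphism onto its image in every strategically zero-sum bimatrix game, whatever its size and its stakes. Conversely, any other bimatrix game with a regular, non-pure equilibrium loses the property at all large stakes. The property also characterizes Nash's formula: among gain functions that are continuously differentiable at positive regrets, only the linear ones give a one-to-one map in all zero-sum games. We then use invertibility to study the iterates in zero-sum games. If the value is not an entry of the payoff matrix, the average duality gap of almost every orbit is at least an explicit positive constant. If the equilibrium is unique and completely mixed, all other orbits are attracted to a set with the cohomology of a sphere. If it is unique and each player has an unused strategy, the interior points attracted to it form a set whose dimension is the number of unused strategies.

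## 1 Introduction

Nash [1951] obtained the equilibrium points of a finite game as the fixed points of a continuous map. Each player adds weight to the pure strategies that do better than his current mixture, in proportion to the amount by which they do better, and then renormalizes. Becker, Chakrabarti, Geller, Kitchens and Misiurewicz [2007] iterated this *Nash map* for Matching Pennies, reading it as a revision rule for two populations. They proved that the equilibrium repels and that an orbit of period eight attracts all other points.

The first item of their theorem says that the map is a homeomorphism onto its image. In terms of populations, yesterday's play can be recovered from today's. The formula gives little reason to expect this. It discards all negative regrets, and when the payoffs are large it nearly discards the current strategy as well. Their proof follows the boundary of each quadrant of the square and computes a Jacobian inside it, so it does not indicate which feature of the game is responsible. For which games is the Nash map one-to-one?

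The Nash map changes when the payoffs are multiplied by a positive constant, which we call the stake. At small stakes it is a small Lipschitz perturbation of the identity, and so it is one-to-one in every game. The real question is which games keep the property at all stakes. We show that the strategically zero-sum games of Moulin and Vial [1978] do. Among games with a regular equilibrium that is not pure, no others do.¹ We also show that Nash's linear weighting of regrets is the only one, in a natural class, that gives a one-to-one map in every zero-sum game.

¹In almost every bimatrix game all equilibria are regular (Harsanyi [1973]). Thus the converse covers almost every game that has a non-pure equilibrium.

Invertibility has strong consequences for the dynamics. A one-to-one map of a bounded region cannot expand volume indefinitely, and an orbit that has left the neighborhood of a repelling point cannot be folded back onto it. From these two observations we obtain information about the iterates in zero-sum games of any size, with no restriction on the stakes.

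The closest earlier work concerns games with two strategies for each player. Kitchens [2008] announced a joint classification of their Nash maps into three types. Geller, Kitchens and Misiurewicz [2010] found attracting invariant curves for Matching Pennies at small stakes. We know of no earlier result on invertibility at arbitrary stakes for larger games. The continuous time version of the map goes back to Brown and von Neumann [1950], and its nonlinear variants were studied by Hofbauer [2000] and Sandholm [2005]. It approaches the equilibrium set in zero-sum games, and Zhang and Stella [2026] obtain convergence rates for discretizations with vanishing steps.

Several of our tools come from the study of other algorithms. Bailey and Piliouras [2018] showed that discrete steps of multiplicative weights increase a convex quantity that the corresponding flow conserves. Cheung and Piliouras [2019] introduced volume expansion as a test for instability in zero-sum games, securing injectivity by taking the steps small. Lee, Simchowitz, Jordan and Recht [2016] combined invertibility with the center-stable manifold theorem to bound basins of attraction. The cancellation in our first proof is of the kind familiar from monotone operators (Minty [1962]).

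Section 2 contains the definitions and the two theorems, Section 3 the proofs, and Section 4 some questions that remain.

## 2 Nashing Backwards

Let $A$ and $B$ be the $m\times n$ payoff matrices of the Row and Column players, where $m,n\ge2$. Mixed strategies are column vectors, and $\Delta$ is the set of pairs $z=(x,y)$ of mixed strategies. We write $e_i$ for the standard basis vectors and $\mathbf 1$ for a vector of ones. The operation $t^+=\max\{0,t\}$ is applied to vectors coordinatewise. The *regrets* at $z$ are

$$r=Ay-(x^TAy)\mathbf 1,\qquad s=B^Tx-(x^TBy)\mathbf 1,$$

so that $x\cdot r=y\cdot s=0$. Put $k=r^+$, $l=s^+$, $a=1+\sum k_i$ and $b=1+\sum l_j$. The *Nash map* $N:\Delta\to\Delta$ is

$$N(x,y)=(x',y')=\left(\frac{x+k}{a},\ \frac{y+l}{b}\right).$$

The Nash map *at stake* $c>0$ is the Nash map of the game $(cA,cB)$.

A *gain function* is a continuous function $f$ that vanishes on $(-\infty,0]$ and is positive and continuously differentiable on $(0,\infty)$. Taking $k_i=f(r_i)$ and $l_j=f(s_j)$ in the formulas above gives a map $N_f$.

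For a set $I$ of rows, let $E_I$ be the space of vectors supported on $I$ whose coordinates add up to zero. Define $E_J$ in the same way for a set $J$ of columns, and write $E_m$, $E_n$ when all rows or all columns are taken. The game is *strategically zero-sum* if there is $\lambda>0$ such that

$$u^T(B+\lambda A)v=0\quad\text{for all }u\in E_m,\ v\in E_n .$$

An equilibrium with supports $I$ and $J$ is *regular* if no strategy outside the supports is a best response and both forms $u^TAv$ and $u^TBv$ are nondegenerate on $E_I\times E_J$. In that case $|I|=|J|$.

An interior point of $\Delta$ is *smooth* if each regret $r_i$, $s_j$ is either nonzero there or identically zero on $\Delta$. Smooth points form an open set of full measure. At such a point we put $S=\{i:r_i>0\}$ and $T=\{j:s_j>0\}$, and define $S\times T$ matrices by

$$\hat A_{ij}=(e_i-x)^TA(e_j-y),\qquad \hat B_{ij}=(e_i-x)^TB(e_j-y).$$

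The first theorem lists the properties that concern invertibility.

**Theorem 1**

1. *If the game is strategically zero-sum, then $N$ is a bi-Lipschitz homeomorphism of $\Delta$ onto its image.*

2. *If $B=-A$, then at every smooth point the Jacobian determinant satisfies*
$$\operatorname{Jac}N\ \ge\ a^{-m}b^{-n}\Big(1+\sum_{i\in S,\ j\in T}\hat A_{ij}^2\Big).$$

3. *Suppose that the game has a regular equilibrium that is not pure. If the game is not strategically zero-sum, then its Nash map fails to be one-to-one at every sufficiently large stake. Hence such a game has a one-to-one Nash map at all stakes if and only if it is strategically zero-sum.*

4. *Let $f$ be a gain function. Then $N_f$ is one-to-one for every zero-sum game if and only if $f(t)=ct^+$ for some $c>0$.*

Now let $B=-A$. The *duality gap*

$$g(x,y)=\max_i(Ay)_i-\min_j(A^Tx)_j$$

is nonnegative and vanishes exactly at the equilibria. Let $\mu$ be the distance from the value $\operatorname{val}A$ to the nearest entry of $A$. It is positive for almost every matrix without a saddle point.² As in the study of Matching Pennies, put $\Omega=\bigcap_{t\ge0}N^t(\Delta)$. The *unstable manifold* of a fixed point is the set of points with a backward orbit converging to it.

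²By Shapley and Snow [1950], the value of such a game is $\det A_0/(\mathbf 1^T\operatorname{adj}(A_0)\mathbf 1)$ for a square submatrix $A_0$ of order at least two. None of these rational functions is identically equal to an entry.

**Theorem 2** *Let $B=-A$.*

5. *The set $\Omega$ is compact and connected and has the Čech cohomology of a point. The map $N$ restricts to a homeomorphism of $\Omega$ onto itself.*

6. *For Lebesgue almost every $z\in\Delta$,*
$$\liminf_{t\to\infty}\frac1t\sum_{\nu=0}^{t-1}g(N^\nu z)\ \ge\ \frac{\log(1+\mu^2)}{\max\{m,n\}^2}.$$

7. *Suppose that the equilibrium $z^*$ is unique and completely mixed, so that $m=n$. Then $z^*$ is repelling, and its unstable manifold $W^u$ is an open subset of $\Omega$ homeomorphic to $\mathbb R^{2n-2}$. The compact invariant set $\Gamma=\Omega\setminus W^u$ attracts every point other than $z^*$, and it has the Čech cohomology of the sphere $S^{2n-3}$.*

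8. *Suppose that the equilibrium $z^*=(p,q)$ is unique and that its supports have $d<\min\{m,n\}$ elements. Then the set of interior points whose orbits converge to $z^*$ has Hausdorff dimension $m+n-2d$. For each such point,*
$$\lim_{t\to\infty}t\,g(N^tz)=\max_ip_i+\max_jq_j .$$

For Matching Pennies the bound in property 6 is $\frac14\log2$, while the gap on the orbit of period eight alternates between $1/2$ and $5/6$. The set $\Gamma$ of property 7 is then the boundary of $\Omega$.

## 3 Proofs

We compare two points $z$ and $\tilde z$ of $\Delta$. A tilde marks the quantities that belong to $\tilde z$, and $\delta$ denotes a difference, as in $\delta x=x-\tilde x$. Put $\rho=r/a$ and $\sigma=s/b$.

**Lemma 1** *In every bimatrix game,*

$$a\tilde a\;\delta x'\cdot\delta\rho=a\tilde a\;\delta(\rho^+)\cdot\delta\rho+\delta x^TA\,\delta y,$$

$$b\tilde b\;\delta y'\cdot\delta\sigma=b\tilde b\;\delta(\sigma^+)\cdot\delta\sigma+\delta x^TB\,\delta y.$$

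**Proof.** We have $x'=x/a+\rho^+$. Since $x\cdot r=\tilde x\cdot\tilde r=0$,

$$a\tilde a\left(\frac xa-\frac{\tilde x}{\tilde a}\right)\cdot\left(\frac ra-\frac{\tilde r}{\tilde a}\right)=-x\cdot\tilde r-\tilde x\cdot r=\delta x\cdot\delta r .$$

The coordinates of $\delta x$ add up to zero, so $\delta x\cdot\delta r=\delta x^TA\,\delta y$. This proves the first identity, and the second is symmetric. $\square$

**Proof of property 1.** Multiply the first identity of Lemma 1 by $\lambda$ and add the second. The terms containing $A$ and $B$ cancel. Moreover, $\delta(\rho^+)\cdot\delta\rho\ge|\delta(\rho^+)|^2$, and likewise for $\sigma$. The functions $a,b\ge1$ are bounded, and $\rho,\sigma$ are Lipschitz on $\Delta$. Therefore

$$|\delta(\rho^+)|^2+|\delta(\sigma^+)|^2\le C_1|\delta z'|\,|\delta z|,$$

where $z'=N(z)$ and the constants $C_i$ depend only on the game.

We can recover $x$ from $x'$ and $\rho^+$, because $1/a=1-\sum\rho_i^+$ and $x=a(x'-\rho^+)$. The same holds for $y$. Hence

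$$|\delta z|\le C_2\big(|\delta z'|+|\delta(\rho^+)|+|\delta(\sigma^+)|\big)\le C_2|\delta z'|+C_3\sqrt{|\delta z'|\,|\delta z|}.$$

It follows that $|\delta z|\le C_4|\delta z'|$. The map $N$ itself is Lipschitz by its definition. $\square$

Next we compute the Jacobian for an arbitrary game and gain function. In the following lemma $k,r$ are restricted to $S$ and $l,s$ to $T$. We put $F=\operatorname{diag}(f'(r_i))_{i\in S}$ and $G=\operatorname{diag}(f'(s_j))_{j\in T}$.

**Lemma 2** *At a smooth point, $\operatorname{Jac}N_f=a^{-m}b^{-n}\det Q$, where*

$$Q=\begin{pmatrix}\mathrm{Id}+k\mathbf 1^T-F\mathbf 1r^T&F\hat A\\ G\hat B^T&\mathrm{Id}+l\mathbf 1^T-G\mathbf 1s^T\end{pmatrix}.$$

**Proof.** Define $U_1:\mathbb R^S\to E_m$ by $U_1\phi=\sum\phi_i(e_i-x)$. Then $x'=x+U_1k/a$. Differentiating $ax'=x+\sum_{i\in S}k_ie_i$ gives

$$a\,dx'=dx+\sum_{i\in S}(e_i-x')\,dk_i=dx+U_1P_1\,dk,\qquad P_1=\mathrm{Id}-k\mathbf 1^T/a .$$

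Here $P_1^{-1}=\mathrm{Id}+k\mathbf 1^T$ and $\det P_1=1/a$. Also,

$$dk_i=f'(r_i)\big((e_i-x)^TA\,dy-r\cdot dx\big).$$

Define $U_2$ and $P_2$ in the same way for the Column player. Let $U=U_1\oplus U_2$ and $P=P_1\oplus P_2$, and let $V$ be the linear map $(dx,dy)\mapsto(dk,dl)$. The spaces $E_m$ and $E_n$ have dimensions $m-1$ and $n-1$, so

$$a^{m-1}b^{n-1}\operatorname{Jac}N_f=\det(\mathrm{Id}+UPV)=\det(\mathrm{Id}+VUP)=\frac{\det(P^{-1}+VU)}{ab}.$$

Since $r\cdot(e_i-x)=r_i$ and $s\cdot(e_j-y)=s_j$, we have $P^{-1}+VU=Q$. $\square$

For the Nash map, $F$ and $G$ are identity matrices, and $k=r$ on $S$, $l=s$ on $T$. Thus each diagonal block of $Q$ is the identity plus a skew-symmetric matrix.

**Proof of property 2.** If $B=-A$, then $Z=Q-\mathrm{Id}$ is skew-symmetric. Let $\pm i\omega_\nu$ be its nonzero eigenvalues. Then

$$\det Q=\prod(1+\omega_\nu^2)\ge1+\sum\omega_\nu^2=1+\tfrac12\operatorname{tr}(Z^TZ)\ge1+\sum\hat A_{ij}^2 .\qquad\square$$

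For the two converses we use standard facts from degree theory (see Lloyd [1978]). A one-to-one continuous map from a connected open subset of a Euclidean space into that space has the same local degree, $1$ or $-1$, at all points. This degree is unchanged by a homotopy through one-to-one maps. It equals the sign of the Jacobian wherever the map is continuously differentiable with nonzero Jacobian.

**Proof of property 3.** Let $(p,q)$ be a regular equilibrium with supports $I$ and $J$, where $|I|=|J|\ge2$. Smooth points and the sets $S$, $T$ do not depend on the stake, so we describe them at stake one.

First we observe that the signs of the regrets can be prescribed near $(p,q)$. Take $\bar r\in\mathbb R^I$ and $\bar s\in\mathbb R^J$ with $p\cdot\bar r=q\cdot\bar s=0$. By nondegeneracy there are $u\in E_I$ and $v\in E_J$ such that $(e_i-p)^TAv=\bar r_i$ for $i\in I$ and $u^TB(e_j-q)=\bar s_j$ for $j\in J$. At the point $(p+\varepsilon u,q+\varepsilon v)$ we have

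$$r_i=\varepsilon\bar r_i-\varepsilon^2u^TAv\quad(i\in I),\qquad s_j=\varepsilon\bar s_j-\varepsilon^2u^TBv\quad(j\in J),\tag{1}$$

and for small $\varepsilon>0$ all other regrets are negative. In particular, there is a nonempty open set $O_1$ of interior points at which one fixed $r_i$ and one fixed $s_j$ are positive and all other regrets are negative.

Next we show that at every stake the Jacobian is positive somewhere. Take $y$ from a point of $O_1$, so that row $i$ is the unique best response to $y$. Consider smooth points tending to $(e_i,y)$. Eventually $S=\{i\}$, while $\hat A$ and $\hat B$ tend to zero. The upper diagonal block of $Q$ is the number $1$, and the lower one is bounded and has determinant at least $1$. So eventually $\det Q>0$.

It therefore suffices to find a smooth point at which the Jacobian is negative for all large stakes. Assume that there is no such point. We will show that the game is strategically zero-sum.

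Let $j_1\ne j_2$ be elements of $J$ and put $\bar v=e_{j_1}-e_{j_2}$. We claim that

$$(u^TA\bar v)(u^TBv)=(u^TAv)(u^TB\bar v)\quad\text{for all }u\in E_m,\ v\in E_n.\tag{2}$$

If $n=2$, then $\bar v$ spans $E_n$ and there is nothing to prove. Let $n\ge3$, and consider

$$\tau(x)=x^TB\bar v=s_{j_1}-s_{j_2}.$$

By regularity, $\tau$ is not constant on the face spanned by $I$. Choose $i\in I$ with $\tau(e_i)\neq0$. In (1), take $\bar r$ positive at $i$ and negative on the rest of $I$. Take $\bar s$ with $\bar s_{j_1}=\bar s_{j_2}$ and negative on the rest of $J$, which means $\bar s=0$ if $|J|=2$. We obtain a point at which

$$\tau=0,\qquad r_i>0,\qquad r_{i'}<0\ \ (i'\ne i),\qquad s_j<0\ \ (j\ne j_1,j_2).$$

Its first component lies in the relative interior of a face on which $\tau$ is not constant. We can therefore move the point slightly into the interior of $\Delta$ and keep all these conditions. Let $O_2$ be the set of interior points that satisfy them. It is nonempty and relatively open in $\{\tau=0\}$. On $O_2$ the relation $y\cdot s=0$ forces $s_{j_1}=s_{j_2}>0$.

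Points near $O_2$ are thus smooth, with $S=\{i\}$ and $T=\{j_1,j_2\}$. Write $\alpha_\nu=\hat A_{ij_\nu}$ and $\beta_\nu=\hat B_{ij_\nu}$. At stake $c$,

$$\det Q=\det\begin{pmatrix}1&c\alpha_1&c\alpha_2\\ c\beta_1&1&c\tau\\ c\beta_2&-c\tau&1\end{pmatrix}
=1+c^2(\tau^2-\alpha_1\beta_1-\alpha_2\beta_2)+c^3\tau(\alpha_1\beta_2-\alpha_2\beta_1).$$

The function $\tau$ takes both signs near every point of $O_2$. By our assumption the coefficient of $c^3$ is never negative, so $\alpha_1\beta_2=\alpha_2\beta_1$ on $O_2$. This is equation (2) for $u=e_i-x$ and $v=e_{j_2}-y$.

As $(x,y)$ varies in $O_2$, the vector $v$ fills an open subset of $E_n$. Independently, $u$ fills an open subset of the hyperplane $\{u\in E_m:u^TB\bar v=\tau(e_i)\}$, which misses the origin. Both sides of (2) are polynomials, homogeneous of degree two in $u$. So (2) holds on an open set, and hence everywhere. This proves the claim.

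Now exchange the roles of the players. For $\bar u=e_{i_1}-e_{i_2}$ with $i_1\neq i_2$ in $I$ we get

$$(\bar u^TAv)(u^TBv)=(u^TAv)(\bar u^TBv)\quad\text{for all }u\in E_m,\ v\in E_n.\tag{3}$$

By regularity we can choose $\bar u$ and $\bar v$ with $\bar u^TA\bar v\ne0$. Put $\lambda=-\bar u^TB\bar v/\bar u^TA\bar v$. Equation (3) with $v=\bar v$ gives $u^TB\bar v=-\lambda u^TA\bar v$. Then (2) becomes

$$(u^TA\bar v)\big(u^T(B+\lambda A)v\big)=0 .$$

The first factor is a nonzero polynomial, so the second vanishes identically. Regularity gives $\lambda\ne0$.

It remains to find the sign of $\lambda$. On $O_1$ we have $\det Q=1+\lambda c^2\hat A_{ij}^2$. The polynomial $\hat A_{ij}$ is not zero, so it does not vanish on all of $O_1$. Our assumption therefore excludes $\lambda<0$, and the game is strategically zero-sum.

The last sentence of property 3 follows from this and property 1. $\square$

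**Proof of property 4.** If $f(t)=ct^+$, then $N_f$ is the Nash map at stake $c$, and property 1 applies.

Conversely, suppose that $N_f$ is one-to-one for every zero-sum game. The games $(cA,-cA)$ with $0\le c\le1$ give a homotopy from the identity to $N_f$ through one-to-one maps. Therefore $\det Q\ge0$ at every smooth point of every zero-sum game.

Put $\psi(t)=f(t)-tf'(t)$, and fix $t_0>0$ with $f'(t_0)>0$. Take any $t_1,t_2>0$, any real $\alpha_1,\alpha_2$ and any integer $M\geq1$. We construct a game with $m=2M+1$ and $n=2$. Let $r$ consist of $M$ entries $t_1$, then $M$ entries $t_2$, and a last entry $-M(t_1+t_2)$. Form $w$ in the same way from $\alpha_1$ and $\alpha_2$. Let $s=(t_0,-t_0)^T$ and

$$A=w\,(1,-1)+r\mathbf 1^T-\mathbf 1s^T .$$

When both players mix uniformly, the regrets are $r$ and $s$. This point is smooth, $S$ consists of the first $2M$ rows, $T=\{1\}$, and $\hat A_{i1}=w_i$.

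The matrix $Q$ fixes every vector whose last coordinate is zero and whose coordinates add up to zero on each of the two blocks of length $M$. It also preserves the complementary space of vectors that are constant on each block. Using the subscript $\nu$ for evaluation at $t_\nu$, we find that on this space it acts as

$$\begin{pmatrix}1+M\psi_1&M(f_1-f_1't_2)&f_1'\alpha_1\\ M(f_2-f_2't_1)&1+M\psi_2&f_2'\alpha_2\\ -Mf_0'\alpha_1&-Mf_0'\alpha_2&1+\psi_0\end{pmatrix}.$$

So $\det Q$ is a term independent of $\alpha_1,\alpha_2$ plus

$$Mf_0'\Big(f_1'\alpha_1^2+f_2'\alpha_2^2+M(\alpha_1-\alpha_2)(f_1'\psi_2\alpha_1-f_2'\psi_1\alpha_2)\Big).$$

Scaling $(\alpha_1,\alpha_2)$ shows that the expression in the large parentheses is nonnegative. Letting $M\to\infty$ then gives

$$(\alpha_1-\alpha_2)(f_1'\psi_2\alpha_1-f_2'\psi_1\alpha_2)\ge0\quad\text{for all }\alpha_1,\alpha_2 .$$

The second factor must be a nonnegative multiple of the first, so $f_1'\psi_2=f_2'\psi_1\ge0$.

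Taking $t_2=t_0$, we get $\psi=\gamma f'$ on $(0,\infty)$ with $\gamma=\psi_0/f_0'$. Taking also $t_1=t_0$ shows that $\gamma\ge0$. Thus $f(t)=(t+\gamma)f'(t)$, and so $f(t)=c(t+\gamma)$ for $t>0$, with $c>0$. Continuity at zero gives $\gamma=0$. $\square$

From now on $B=-A$.

**Proof of property 5.** By property 1, the sets $N^t(\Delta)$ form a decreasing sequence of closed topological balls. Their intersection is compact and connected, and it is acyclic by the continuity of Čech cohomology. Compactness gives $N(\Omega)=\Omega$, and property 1 shows that the restriction is a homeomorphism. $\square$

**Proof of property 6.** We may assume that $\mu>0$. Let $D=\max\{m,n\}$ and consider a smooth point. If $S$ were empty, the relation $x\cdot r=0$ would make all $r_i$ vanish, and by smoothness they would vanish identically. All rows of $A$ would then be equal, and $\mu$ would be zero. So $S$ is nonempty, and likewise $T$.

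Choose best responses $i\in S$ and $j\in T$. Then $g=k_i+l_j$. We have $a-1\le(m-1)k_i$ and $b-1\le(n-1)l_j$, so

$$\log(a^mb^n)\le D(D-1)g .$$

The interval $[(A^Tx)_j,(Ay)_i]$ has length $g$. It contains $\operatorname{val}A$ and $x^TAy$, and hence also the reflected point

$$(Ay)_i+(A^Tx)_j-x^TAy=A_{ij}-\hat A_{ij}.$$

Thus $\hat A_{ij}$ differs from $A_{ij}-\operatorname{val}A$ by at most $g$. The function $\log(1+t^2)$ has Lipschitz constant $1$, so property 2 gives

$$\log\operatorname{Jac}N\ge\log(1+\mu^2)-D^2g.\tag{4}$$

The inverse of $N$ is Lipschitz, so almost every orbit consists of smooth points. Since $N^t$ is bi-Lipschitz onto its image, the change of variables formula gives

$$\int_\Delta\operatorname{Jac}N^t=\operatorname{vol}N^t(\Delta)\le\operatorname{vol}\Delta .$$

Hence the set where $\operatorname{Jac}N^t>t^2$ has volume at most $t^{-2}\operatorname{vol}\Delta$. By the Borel–Cantelli lemma, almost every $z$ satisfies $\log\operatorname{Jac}N^t(z)\le2\log t$ for all large $t$. Summing (4) along the orbit of $z$ and dividing by $t$ completes the proof. $\square$

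For the last two properties we need coordinates near a unique equilibrium $z^*=(p,q)$. Let $I$ and $J$ be its supports, and let $A_0$ be the $I\times J$ submatrix of $A$. Subtracting a constant from $A$, we may assume that the value is zero.

In a zero-sum game, a pure strategy used by no optimal strategy does strictly worse than the value against some optimal strategy of the opponent (Bohnenblust, Karlin and Shapley [1950]). Here this means that $(Aq)_i<0$ for $i\notin I$ and $(A^Tp)_j>0$ for $j\notin J$. If $A_0v=0$, then for small $\varepsilon$ the normalization of $q+\varepsilon v$ is optimal. So the kernel of $A_0$ is spanned by $q$. Similarly, the kernel of $A_0^T$ is spanned by $p$. In particular $|I|=|J|$, and we call this number $d$.

Write $z=z^*+h$ with $h=(u,v)$. Let $h^c$ consist of the coordinates of $u$ outside $I$ and of $v$ outside $J$. For $z\in\Delta$, the vector $h$ lies in the cone $\mathcal C=\{h^c\ge0\}$. The linear parts of $r|_I$ and $s|_J$ are

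$$R=(Av)|_I-(u^TAq+p^TAv)\mathbf 1,\qquad \Sigma=-(A^Tu)|_J+(u^TAq+p^TAv)\mathbf 1 .$$

Decompose them orthogonally as $R=Xp+R^\perp$ and $\Sigma=Yq+\Sigma^\perp$. Then

$$X=\frac1{|p|^2}\sum_{i\notin I}u_i\,|(Aq)_i|,\qquad Y=\frac1{|q|^2}\sum_{j\notin J}v_j\,(A^Tp)_j .$$

On $\mathcal C$ these numbers are nonnegative, and $X+Y$ is comparable with $|h^c|$.

Put $h^\perp=(R^\perp,\Sigma^\perp)$. If $h^c=0$ and $h^\perp=0$, then $A_0v=0$ and $A_0^Tu=0$, so $h=0$. A count of dimensions now shows that $(h^c,h^\perp)$ is a system of linear coordinates. We use the norm $\|h\|=|h^c|+|h^\perp|$.

**Lemma 3** *For every $\varepsilon\in(0,1/2)$ there are an integer $M\ge1$ and a number $\eta>0$ with the following property. Suppose that $z^*+h\in\Delta$, $\|h\|\le\eta$ and $|h^\perp|\ge\varepsilon\|h\|$. Then $N^M(z^*+h)=z^*+h_M$, where $\|h_M\|\ge2\|h\|$ and $|h_M^\perp|\ge\frac12\|h_M\|$.*

**Proof.** Near $z^*$ the regrets outside the supports are negative. Hence $N(z^*+h)=z^*+\Phi(h)+O(\|h\|^2)$, where

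$$\Phi(u,v)=\big(u+R^+-(\mathbf 1\cdot R^+)p,\ \ v+\Sigma^+-(\mathbf 1\cdot\Sigma^+)q\big).$$

The map $\Phi$ is Lipschitz and positively homogeneous. It leaves $h^c$, $X$ and $Y$ unchanged, and it acts on the linearized regrets by

$$R'=R+A_0\Sigma^+,\qquad \Sigma'=\Sigma-A_0^TR^+.\tag{5}$$

Consider the function $H=|R^+|^2+|\Sigma^+|^2$ of Brown and von Neumann. It is positive on $\mathcal C\setminus\{0\}$. Indeed, $H=0$ gives $R\le0$ and $\Sigma\le0$, and then $X,Y\ge0$ force $R=0$, $\Sigma=0$ and $h=0$. By homogeneity, $H$ is comparable with $\|h\|^2$ on $\mathcal C$.

For real $\alpha,\beta$ we have $(\beta^+)^2\ge(\alpha^+)^2+2\alpha^+(\beta-\alpha)+(\beta^+-\alpha^+)^2$. Apply this to each coordinate in (5). The cross terms cancel, and we obtain

$$H(\Phi h)\ge H(h)+|(R')^+-R^+|^2+|(\Sigma')^+-\Sigma^+|^2.\tag{6}$$

We claim that $H(\Phi^th)\to\infty$ whenever $h\in\mathcal C$ and $h^\perp\ne0$. Otherwise the orbit of $h$ is bounded and has an accumulation point $\bar h$. The orbit of $\bar h$ is bounded and $H$ is constant on it, so by (6) the vectors $R^+$ and $\Sigma^+$ are constant on it. Then (5) and boundedness give $A_0\Sigma^+=0$, so $\Sigma^+$ is a multiple of $q$.

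If this multiple is positive, then $\Sigma=\Sigma^+$. If it is zero, then $Y\ge0$ gives $\Sigma=0$. In both cases $\Sigma=Yq$ at $\bar h$, and likewise $R=Xp$. Thus

$$H(\bar h)=X^2|p|^2+Y^2|q|^2 .$$

On the other hand, at $h$ we have $|R^+|\ge p\cdot R^+/|p|\ge X|p|$, with equality only if $R=Xp$, and similarly for $\Sigma$. Since $h^\perp\ne0$, this gives $H(h)>H(\bar h)$, which contradicts (6). The claim is proved.

The set $\{h\in\mathcal C:\|h\|=1,\ |h^\perp|\ge\varepsilon\}$ is compact, and $H(\Phi^th)$ is nondecreasing in $t$. So there is one $M$ such that $\|\Phi^Mh\|\ge4$ on the whole set. There we also have $|(\Phi^Mh)^c|\le1$. The lemma follows from homogeneity and from $N^M(z^*+h)=z^*+\Phi^M(h)+O(\|h\|^2)$. $\square$

**Proof of property 7.** Here $h=h^\perp$. Lemma 3 gives an open ball $V$ about $z^*$, with closure in the interior of $\Delta$, such that $\|N^Mz-z^*\|\ge2\|z-z^*\|$ on $\overline V$. Thus $z^*$ is repelling.

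By property 1 and invariance of domain, $N^M(V)$ is open. It contains $z^*$, and its boundary $N^M(\partial V)$ misses $V$. Therefore $V\subset N^M(V)$, and backward orbits of points of $V$ converge to $z^*$. It follows that

$$W^u=\bigcup_{j\ge0}N^{jM}(V).$$

This set is open and invariant, so it lies in $\Omega$, and $\Gamma$ is compact and invariant. An increasing union of open cells is an open cell (Brown [1961]), so $W^u$ is homeomorphic to $\mathbb R^{2n-2}$.

Since $N$ is one-to-one and $V\subset N^M(V)$, the map $N^M$ sends $\Delta\setminus V$ into itself. Let $z\ne z^*$. None of the points $z,Nz,\dots,N^{M-1}z$ equals $z^*$, so under $N^M$ each of them eventually lies outside $V$ and stays there. Hence the limit set $\omega(z)$ misses $V$. As $N(\omega(z))=\omega(z)$ and $N$ is one-to-one, $\omega(z)$ misses all of $W^u$. So $\omega(z)\subset\Gamma$.

Finally, regard $\Delta$ as a subset of the sphere $S^{2n-2}$. By property 5 and Alexander duality, the complement of $\Omega$ is acyclic. The complement of $\Gamma$ is the disjoint union of this open set and the open cell $W^u$. A second application of Alexander duality shows that $\Gamma$ has the Čech cohomology of $S^{2n-3}$. $\square$

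**Proof of property 8.** The map $N$ preserves the interior of $\Delta$, where $X$ and $Y$ are positive. Put $\theta=\log(X/Y)$. Near $z^*$ we have exactly $X'=X/a$ and $Y'=Y/b$. If $h\to0$ with $h^\perp=o(\|h\|)$, then

$$r|_I=Xp+o(X+Y),\qquad s|_J=Yq+o(X+Y).\tag{7}$$

In that case $a=1+X+o(X+Y)$ and $b=1+Y+o(X+Y)$, and consequently

$$\theta'=\theta-(X+Y)\big(\tanh(\theta/2)+o(1)\big).\tag{8}$$

Consider an interior orbit $z^*+h_t$ that converges to $z^*$. Then $h_t^\perp=o(\|h_t\|)$, since otherwise Lemma 3 could be applied repeatedly and would make the norm double indefinitely. So (7) and (8) hold along the orbit.

The series $\sum(X_t+Y_t)$ diverges, since otherwise $\prod a_t$ would converge and $X_t$ could not tend to zero. By (8), the steps of $\theta_t$ tend to zero. For each $\varepsilon>0$, whenever $t$ is large and $|\theta_t|\ge\varepsilon$, the number $|\theta_t|$ decreases by at least a fixed multiple of $X_t+Y_t$. Hence $\theta_t\to0$. It follows that

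$$\frac1{X_{t+1}}-\frac1{X_t}=\frac{a_t-1}{X_t}\to1,$$

so $tX_t\to1$ and $tY_t\to1$. Since $g=\max r_i+\max s_j$, formula (7) gives the stated limit. It also shows that eventually all regrets on $I$ and $J$ are positive.

Let $\hat N$ be the rational map obtained from the definition of $N$ by taking $k=r$ on $I$, $l=s$ on $J$, and all other gains zero. It is defined near $z^*$ in the affine span of $\Delta$, and it fixes $z^*$. Its derivative there is the identity in the coordinates $h^c$, and in the remaining coordinates it is

$$(R^\perp,\Sigma^\perp)\mapsto(R^\perp+A_0\Sigma^\perp,\ \Sigma^\perp-A_0^TR^\perp).$$

The latter map is the identity plus an invertible skew-symmetric map, so all its eigenvalues have modulus greater than one.

The center-stable manifold theorem (Shub [1987], Theorem III.7) provides a neighborhood $\mathcal U$ of $z^*$ and a $C^1$ disc $W$ tangent at $z^*$ to $\{h^\perp=0\}$. They satisfy $\hat N(W)\cap\mathcal U\subset W$, and $W$ contains every point whose forward orbit under $\hat N$ stays in $\mathcal U$. The dimension of $W$ is $m+n-2d$.

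Let $W_0$ be the set of points of $W$ at which all coordinates of $h^c$ are positive, $|\theta|<1$ and $X+Y<\varepsilon$. It is nonempty and open in $W$. Take $\varepsilon$ small. Then $W_0$ lies in the interior of $\Delta$, and (7) shows that $N=\hat N$ on it. By (8), $N(W_0)\subset W_0$. On $W_0$ we also have $X'\le X/(1+X/2)$ and $Y'\le Y/(1+Y/2)$. So every orbit starting in $W_0$ converges to $z^*$.

Conversely, we have seen that every convergent interior orbit eventually follows $\hat N$ and has $\theta_t\to0$. It therefore enters $W_0$. The set in question is thus the intersection of $\bigcup_tN^{-t}(W_0)$ with the interior of $\Delta$. It contains $W_0$, and by property 1 it is a countable union of Lipschitz images of subsets of $W_0$. Its Hausdorff dimension is $m+n-2d$. $\square$

## 4 Conclusion

The invertibility of the Nash map in Matching Pennies comes from two facts: the game is zero-sum, and Nash's gains are linear in the regrets. Properties 3 and 4 show in what sense each of them is necessary. Invertibility in turn carries part of the picture for Matching Pennies over to larger games. Around a unique, completely mixed equilibrium there is always an open cell of escaping orbits, and the limit sets of all other points lie in a cohomology sphere. When the equilibrium is unique and both players have unused strategies, the iteration can find it, and each unused strategy adds one dimension to the set of interior starting points from which it does.

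Some hypothesis on the equilibria is needed in property 3. Suppose that all columns of $A$ are equal and that $N(z)=N(\tilde z)$. Then $\delta x^TA\,\delta y=0$, so the first identity of Lemma 1 gives $\delta x=0$, and the second then gives $\delta y=0$. The map is one-to-one at all stakes whatever $B$ may be. We have not classified the games without a regular non-pure equilibrium. Nor have we determined the dimension in property 8 when only one player has unused strategies.

Two further questions seem natural. For Matching Pennies, $W^u$ is the whole interior of $\Omega$, and we do not know whether this holds in every game covered by property 7. Also, the proof of property 1 applies without change to polymatrix games with any number of players whose payoffs add up to zero. It would be interesting to know what replaces property 3 when there are more than two players.
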